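\documentclass[12pt]{article}
\usepackage[vmargin=20mm,hmargin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\DKL}{\mathsf{D}_{\mathsf{KL}}}
\newcommand{\hD}{\widehat{\mathsf{D}}}
\newcommand{\bD}{\overline{\mathsf{D}}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
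\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Consistency for the\\ Directed Information Neural Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof that the directed information neural estimator (DINE) of Tsur, Aharoni, Goldfeld and Permuter is strongly consistent for jointly stationary and ergodic processes. We condition each term of the objective on the infinite past, after which Azuma's inequality and the ordinary ergodic theorem suffice. The optimal Donsker--Varadhan potentials, around which the original proof is built, never appear. The original statement needs a correction: it maximizes over all recurrent neural networks (RNNs) at a fixed sample size, and those suprema are almost surely infinite. We prove consistency for RNN classes that grow with the sample size on a schedule that does not depend on the data distribution. No mixing is assumed, and the boundedness assumption of the original proof is weakened to finiteness of the output entropy rate.
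\end{abstract}

\section{Introduction}

Directed information (DI) \cite{massey} measures the causal flow of information from one process to another, and its rate governs the capacity of channels with memory and feedback. The rate is a multiletter limit, which makes it hard to estimate from a single trajectory. Tsur, Aharoni, Goldfeld and Permuter \cite{dine} proposed to estimate it by the difference of two empirical Donsker--Varadhan (DV) objectives, each maximized over RNNs. Their main theorem \cite[Theorem~2]{dine} asserts that this estimator, the DINE, is strongly consistent for jointly stationary and ergodic processes.\footnote{All statements about \cite{dine}, and all numbering, refer to its 2022 arXiv version.} The goal of this paper is a short and complete proof of that guarantee.

\subsection{Consistent Estimation of Directed Information}

For finite alphabets, consistent DI estimators were obtained from universal probability assignments in \cite{jiao}. For continuous alphabets, universal coding yields consistent estimators of the entropy rate of a stationary ergodic process, provided that this rate is finite \cite{ryabko,debowski}. The DINE, first presented in \cite{isit}, instead builds on the mutual information neural estimator \cite{mine} and on its variant with reference samples \cite{chan}.

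The proof in \cite[Section~8.1]{dine} follows the sequence of optimal DV potentials, which are logarithms of conditional densities with growing memory. It controls their sample means by the generalized asymptotic equipartition property (AEP), supermartingale convergence and Breiman's generalized ergodic theorem. It then assumes that the potentials are uniformly bounded, casts them as a dynamical system, and applies a universal approximation theorem for RNNs. The same outline is used for fixed-memory transfer entropy in \cite{treet}, and the recent monograph \cite{survey} refers to the original theorem for consistency. We know of no other proof.

\subsection{Contributions}

Our proof analyzes the networks and ignores the optimal potentials. We replace each term of the objective by its conditional expectation given the infinite past. By Azuma's inequality, the error vanishes uniformly over the network class. The conditioned objective of every network is at most one fixed ergodic average, which gives the upper bound. A single network with finite memory gives the lower bound. The AEP, martingale convergence, Breiman's theorem and the approximation of dynamical systems all drop out, and no result of \cite{dine} is used.

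The theorem cannot be proved exactly as printed. The approximation argument in \cite{dine} exhibits one good network, and so bounds each supremum only from below. In fact both suprema are infinite, and fixing a large compact parameter set does not restore consistency (Proposition~\ref{prop:overfit}). We keep the objective, the architecture and the almost sure convergence, and let the network class grow with the sample size (Theorem~\ref{thm:main}). We do not treat the separate result on optimization over channel inputs \cite[Theorem~3]{dine}.

The ingredients have precedents. The splitting of the DI rate into two divergences is from \cite{isit,dine}. Comparison with the predictor that knows the infinite past, through martingale differences, is standard in sequential prediction \cite{algoet,glm}. Growing classes are Grenander's sieves \cite{grenander}. Networks that store a finite window were used to approximate functionals of an infinite past in \cite{gonon}, and the passage from sigmoids to half-spaces and cosines goes back to \cite{cybenko,hsw}. Our second counterexample is related to the growth of the Vapnik--Chervonenkis dimension of a fixed RNN with its input length \cite{koiran}.

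\subsection{Organization}

Section~\ref{sec:prel} collects definitions and textbook facts. Section~\ref{sec:main} states the results and Section~\ref{sec:conc} concludes. The proofs are in Section~\ref{sec:proofs}, with two lemmas deferred to Section~\ref{sec:lemmas}.

\section{Background and Preliminaries}\label{sec:prel}

\subsection{Notation}

The processes $\XX$ and $\YY$ take values in Borel sets $\cX\subseteq\RR^{d_x}$ and $\cY\subseteq\RR^{d_y}$. We write $x_i^j=(x_i,\dots,x_j)$, $x^j=x_1^j$ and $Pf=\int f\,\mathrm{d}P$. Logarithms are natural and $\DKL$ is the Kullback--Leibler (KL) divergence. The sigmoid $\sigma(x)=1/(1+e^{-x})$ acts on vectors coordinatewise. Its $t$-fold iterate is $\sigma^{t}$, and $\sigma^0$ is the identity.

The reference samples $\tY_i$ are i.i.d.\ with law $Q$ and are independent of $(\XX,\YY)$. In \cite{dine}, $\cY$ is compact and $Q$ is uniform. Except in Proposition~\ref{prop:overfit}, we allow any probability measure $Q$ on $\cY$.

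\subsection{Directed Information}

\begin{definition}[DI rate]
For jointly stationary $\XX$ and $\YY$,
\[
\sI(\XX\to\YY):=\lim_{n\to\infty}\frac1n\sum_{m=1}^n\sI(X^m;Y_m|Y^{m-1}).
\]
\end{definition}

Define
\[
\sD^m_{Y\|X}:=\EE\,\DKL\big(P_{Y_m|X^m,Y^{m-1}}\big\|Q\big),\qquad
\sD^m_{Y}:=\EE\,\DKL\big(P_{Y_m|Y^{m-1}}\big\|Q\big).
\]
By stationarity and convexity of $\DKL$, both sequences are nondecreasing in $m$. Denote their limits by $\sD_{Y\|X},\sD_Y\in[0,\infty]$. The chain rule gives $\sD^m_{Y\|X}=\sI(X^m;Y_m|Y^{m-1})+\sD^m_Y$, so taking Ces\`aro means yields
\begin{equation}\label{eq:rep}
\sI(\XX\to\YY)=\sD_{Y\|X}-\sD_Y\qquad\text{whenever }\sD_Y<\infty .
\end{equation}
For uniform $Q$, the quantity $\sD_Y$ equals $\log\operatorname{vol}(\cY)$ minus the differential entropy rate of $\YY$. The condition $\sD_Y<\infty$ then says that this rate is finite.

\subsection{Recurrent Neural Networks}

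We use the class of \cite[Definition~4]{dine}, in the dimensionally consistent form given by the same authors in \cite[Definition~2]{discrete}. The initial state is taken to be zero.

\begin{definition}[RNN]\label{def:rnn}
An RNN with $k$ neurons and inputs $u_i\in\RR^d$ has parameters $\alpha\in(-1,1)$, $A\in\RR^{k\times k}$, $B\in\RR^{k\times d}$ and $C\in\RR^{1\times k}$. It computes the function $g$ on finite strings given by
\[
s_0=0,\qquad s_i=-\alpha s_{i-1}+A\sigma(s_{i-1}+Bu_i),\qquad g(u^i)=Cs_i .
\]
It is \emph{rational} if all of its parameters are rational.
\end{definition}

Every RNN is bounded. Indeed, if $\|A\|$ is the largest absolute row sum of $A$, then $\|s_i\|_\infty\le\|A\|/(1-|\alpha|)$ by induction, and so
\begin{equation}\label{eq:bound}
|g|\le\|C\|_1\|A\|/(1-|\alpha|).
\end{equation}

\subsection{Standard Tools}

Besides Birkhoff's ergodic theorem, we use three textbook facts.

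\begin{theorem}[DV representation, see \cite{dupuis}]\label{thm:dv}
For probability measures $\mu,\nu$ on a Polish space, $\DKL(\mu\|\nu)=\sup_f\{\mu f-\log\nu e^f\}$, where $f$ ranges over the bounded Borel functions.
\end{theorem}

\begin{theorem}[Azuma's inequality \cite{azuma}]\label{thm:azuma}
If $\xi_1,\dots,\xi_n$ are martingale differences with $|\xi_i|\le K$, then $\PP\big(|\frac1n\sum_i\xi_i|>\delta\big)\le2e^{-n\delta^2/(2K^2)}$ for every $\delta>0$.
\end{theorem}

Call a set of bounded functions \emph{closed} if it contains the pointwise limit of each of its uniformly bounded, pointwise convergent sequences.

\begin{theorem}[Monotone class theorem, see \cite{ethier}]\label{thm:mc}
If a closed vector space of bounded real functions contains an algebra of functions that includes the constants, then it contains every bounded function measurable with respect to the $\sigma$-field generated by that algebra.
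\end{theorem}

\section{Main Results}\label{sec:main}

\subsection{The Estimator}

The two DINE objectives are
\begin{align*}
\hD_{Y\|X,n}(g)&:=\avg g(X^i,Y^i)-\log\Big(\avg e^{g(X^i,Y^{i-1},\tY_i)}\Big),\\
\hD_{Y,n}(g)&:=\avg g(Y^i)-\log\Big(\avg e^{g(Y^{i-1},\tY_i)}\Big).
\end{align*}
In the first, the RNN reads the pairs $(X_j,Y_j)$. In both exponents, only the current $Y_i$ is replaced by a reference sample. Given classes of RNNs $\cG^{XY}_n$ and $\cG^Y_n$, the DINE is
\begin{equation}\label{eq:dine}
\widehat{\sI}_n:=\sup_{g\in\cG_n^{XY}}\hD_{Y\|X,n}(g)-\sup_{g\in\cG_n^{Y}}\hD_{Y,n}(g).
\end{equation}
The suprema are measurable because the objectives are continuous in the parameters.

In \cite[Theorem~2]{dine} both classes consist of all RNNs, whereas the implementation there fixes a compact parameter set. The next proposition explains why we adopt neither choice. It is not used in the consistency proof.

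\begin{proposition}[Overfitting]\label{prop:overfit}
Let $\XX$ and $\YY$ be jointly stationary and ergodic, and let $Q$ be uniform on a compact set $\cY$ of positive volume. Let $\hD_n$ be either objective.
\begin{enumerate}
\item For every $n\ge2$, the supremum of $\hD_n$ over all RNNs is $+\infty$, $\PP$-a.s.
\item For every $L$ there is a compact set $\Theta$ of parameters, with a fixed number of neurons, whose networks $g_\theta$ satisfy $\liminf_n\sup_{\theta\in\Theta}\hD_n(g_\theta)\ge L$, $\PP$-a.s.
\end{enumerate}
\end{proposition}

With unrestricted classes, \eqref{eq:dine} is therefore $\infty-\infty$. With a fixed compact parameter set, the second term of \eqref{eq:dine} is bounded, by \eqref{eq:bound}. Enlarging the compact set in the first term then pushes the estimate above any prescribed level, even as $n\to\infty$.

\subsection{Consistency}

\begin{definition}[Admissible classes]\label{def:adm}
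A sequence $(\cG_n)$ of nonempty sets of RNNs is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(i)] Every $g\in\cG_n$ satisfies $|g|\le\frac18\log n$.
\item[(ii)] For each $\delta>0$, $\cG_n$ contains a $\delta$-net of size $e^{o(\sqrt n)}$, in the uniform norm on input strings of length at most $n$.
\item[(iii)] Every rational RNN belongs to $\cG_n$ for all large $n$.
\end{enumerate}
\end{definition}

These conditions do not involve the law of the data. For an explicit example, take the RNNs with at most $n^{1/5}$ neurons whose parameters are fractions $p/q$ with $|p|\le n$ and $1\le q\le n$, and for which the bound in \eqref{eq:bound} is at most $\frac18\log n$. There are $e^{O(n^{2/5}\log n)}$ of them, so (i)--(iii) hold.

\begin{theorem}[Consistency]\label{thm:main}
Let $\XX$ and $\YY$ be jointly stationary and ergodic, and let $(\cG_n^{XY})$ and $(\cG_n^Y)$ be admissible. Then, $\PP$-a.s.,
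\begin{equation}\label{eq:limits}
\sup_{g\in\cG_n^{XY}}\hD_{Y\|X,n}(g)\to\sD_{Y\|X}
\qquad\text{and}\qquad
\sup_{g\in\cG_n^{Y}}\hD_{Y,n}(g)\to\sD_Y .
\end{equation}
In particular, if $\sD_Y<\infty$, then $\widehat{\sI}_n\to\sI(\XX\to\YY)$, $\PP$-a.s., whether the DI rate is finite or infinite.
\end{theorem}

The proof is given in Section~\ref{sec:mainproof}.

\begin{remark}[Finiteness of $\sD_Y$]
This condition is implicit in \cite{dine}. The proof there starts from the difference \eqref{eq:rep}, and later assumes that the optimal potentials are bounded by some $M$, which forces $\sD_Y\le M$.

The condition also cannot be dropped. Suppose that $\sD_Y=\infty$. Then $\sD_{Y\|X}=\infty$ too, so by \eqref{eq:limits} there are constants $a_n\to\infty$ such that the first supremum in \eqref{eq:dine} exceeds $3a_n$ with probability tending to one. Let $\cG_n^Y$ consist of the networks of the explicit example that satisfy $|g|\le a_n$. This sequence is admissible, and the second supremum is at most $2a_n$. Hence $\widehat{\sI}_n\to\infty$ in probability, even when $\XX$ is constant and the DI rate is zero.
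\end{remark}

\section{Concluding Remarks and Future Work}\label{sec:conc}

Stationary ergodic processes admit no universal rate in the ergodic theorem, yet one growth schedule for the networks serves all of them. The reason is that uniformity over networks is needed only for martingale differences, which concentrate regardless of mixing. The ergodic theorem is applied to one function at a time.

The upper bound in our proof uses no feature of the architecture, so it applies to LSTMs or causal transformers that satisfy (i) and (ii). Two questions remain outside this work. One is whether gradient ascent approaches the suprema in \eqref{eq:dine}. The other is convergence uniformly over a growing family of input generators, which capacity estimation calls for.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

By \eqref{eq:rep}, it suffices to prove \eqref{eq:limits}. The second limit is the first with $\XX$ deleted. We therefore treat the first, and write $\hD_n$, $\cG_n$, $\sD^m$ and $\sD$ for the objects involved.

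Extend $U_i:=(X_i,Y_i)\in\RR^d$ to a two-sided stationary ergodic process. Let $P_i$ be the conditional law of $Y_i$ given $(U_{-\infty}^{i-1},X_i)$, defined by the same kernel for every $i$. On the space $\cU$ of sequences $u=(\dots,u_{-1},u_0)$ in $\RR^d$, let $\mu$ be the law of $U_{-\infty}^0$, and let $\nu$ be its law after $Y_0$ is replaced by $\tY_0$. Put
\[
V(f):=\mu f-\log\nu e^f .
\]

\medskip\noindent
\underline{Step 1: Approximation.}
A \emph{window function} with memory $m\ge1$ is a finite sum
\begin{equation}\label{eq:window}
f(u)=\sum_jc_j\,\sigma\big(\ell_j(u)+b_j\big),\qquad\text{each $\ell_j$ of the form }\ \ell(u)=\sum_{t=0}^mw_t\cdot\sigma^t(u_{-t}).
\end{equation}
The iterates $\sigma^t$ appear because they are exactly what a chain of $t$ neurons stores. Let $\cH$ be the countable set of window functions with rational coefficients. The following lemmas are proved in Section~\ref{sec:lemmas}.

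\begin{lemma}[Realization]\label{lem:real}
For every $f\in\cH$ with memory $m$ there is a rational RNN $g$ such that $g(u^i)=f(u_{i-m}^i)$ for all inputs and all $i>m$.
\end{lemma}

\begin{lemma}[Density]\label{lem:dense}
Every closed set containing $\cH$ contains all bounded Borel functions on $\cU$.
\end{lemma}

By dominated convergence, the bounded Borel functions $f$ with $V(f)\le\sup_{\cH}V$ form a closed set. Lemma~\ref{lem:dense} and Theorem~\ref{thm:dv} thus give $\sup_{\cH}V=\DKL(\mu\|\nu)$.

By the chain rule, $\DKL(\mu\|\nu)=\EE\,\DKL(P_0\|Q)$, and $\sD^m$ is the divergence between the marginals of $\mu$ and $\nu$ on the last $m$ coordinates. Hence $V(f)\le\sD^{m+1}\le\DKL(\mu\|\nu)$ for every $f\in\cH$ with memory $m$. It follows that
\begin{equation}\label{eq:three}
\sup_{f\in\cH}V(f)=\sD=\EE\,\DKL(P_0\|Q).
\end{equation}

\medskip\noindent
\underline{Step 2: Conditioning.}
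For an RNN $g$, write $g_i(y):=g(X^i,Y^{i-1},y)$ and define
\[
\bD_n(g):=\avg P_ig_i-\log\Big(\avg Qe^{g_i}\Big).
\]
Fix $g\in\cG_n$ and let $M=\frac18\log n$. Let $\cF_i$ be generated by $(U_{-\infty}^{i-1},X_i,\tY^{i-1})$. Given $\cF_i$, the function $g_i$ is known, $Y_i$ has law $P_i$ and $\tY_i$ has law $Q$. Both variables are $\cF_{i+1}$-measurable. Therefore
\[
\xi_i:=g_i(Y_i)-P_ig_i,\qquad \eta_i:=e^M\big(e^{g_i(\tY_i)}-Qe^{g_i}\big)
\]
are two martingale difference sequences, each bounded by $e^{2M}=n^{1/4}$. Since the logarithm is $e^M$-Lipschitz on $[e^{-M},\infty)$,
\[
\big|\hD_n(g)-\bD_n(g)\big|\le\Big|\avg\xi_i\Big|+\Big|\avg\eta_i\Big|.
\]
Changing $g$ by at most $\delta$ in the uniform norm changes each of $\hD_n(g)$ and $\bD_n(g)$ by at most $2\delta$. Theorem~\ref{thm:azuma} and a union bound over a $\delta$-net give
\[
\PP\Big(\sup_{\cG_n}\big|\hD_n-\bD_n\big|>6\delta\Big)\le4\,e^{o(\sqrt n)}\,e^{-\delta^2\sqrt n/2}.
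\]
This is summable in $n$ for every $\delta>0$. By the Borel--Cantelli lemma,
\begin{equation}\label{eq:unif}
\sup_{\cG_n}\big|\hD_n-\bD_n\big|\to0,\qquad\PP\text{-a.s.}
\end{equation}

\medskip\noindent
\underline{Step 3: Averaging.}
For every RNN $g$, concavity of the logarithm and Theorem~\ref{thm:dv} give
\[
\bD_n(g)\le\avg\big(P_ig_i-\log Qe^{g_i}\big)\le\avg\DKL(P_i\|Q).
\]
The right side does not depend on $g$. If $\sD<\infty$, it tends to $\sD$ a.s., by Birkhoff's theorem and \eqref{eq:three}. In all cases, then, $\limsup_n\sup_{\cG_n}\bD_n\le\sD$ a.s.

Conversely, fix $f\in\cH$ with memory $m$, and let $g$ be its network from Lemma~\ref{lem:real}. For $i>m$, the terms $P_ig_i$ and $Qe^{g_i}$ are fixed bounded functions of $U_{-\infty}^i$, with means $\mu f$ and $\nu e^f$. Birkhoff's theorem gives $\bD_n(g)\to V(f)$ a.s. Since $g\in\cG_n$ for all large $n$ and $\cH$ is countable,
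\[
\liminf_n\sup_{\cG_n}\bD_n\ge\sup_{\cH}V=\sD,\qquad\PP\text{-a.s.}
\]
Thus $\sup_{\cG_n}\bD_n\to\sD$ a.s., and \eqref{eq:unif} completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:overfit}}

We use Cybenko's theorem \cite{cybenko}: finite sums $F(y)=\sum_jc_j\sigma(w_j\cdot y+b_j)$ are uniformly dense in the continuous functions on any compact subset of a Euclidean space. The networks below ignore $\XX$, so they serve for both objectives. They are written in the form \eqref{eq:wiring}, in which biases and recurrent weights act from time $2$ on.

\medskip\noindent
\underline{Part 1.}
Almost surely, no $Y_i$ equals any $\tY_j$. Given $L>0$, we can then choose a sum $F$ with $F(Y_i)\ge L$ and $F(\tY_i)\le0$ for all $i\le n$. Consider the network whose output at times $i\ge2$ is
\[
\sum_jc_j\big[\sigma(w_j\cdot y_i+b_j)-\sigma(w_j\cdot y_i-\tau)\big].
\]
At time $1$ the biases are absent, so its output is $0$. Letting $\tau\to\infty$ shows that the supremum is at least $L(n-1)/n$, and $L$ is arbitrary.

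\medskip\noindent
\underline{Part 2.}
The idea is to store the sample in the starting point of a chaotic orbit. Let $J=[-2,-1]\cup[1,2]$ and
\[
T(z)=3-6\sigma(10z-15)-6\sigma(-10z-15).
\]
Since $T(\pm1)>2$ and $T(\pm2)<-2$, the image of each half of $J$ contains $J$. By taking successive preimages, we can find $\zeta\in J$ whose first $n$ orbit points lie in $J$ and have any prescribed signs.

Three neurons generate this orbit. Let $p_1=q_1=v_1=\frac12$, and for $i\ge2$ let $p_i=\sigma(10z_{i-1}-15)$, $q_i=\sigma(-10z_{i-1}-15)$ and $v_i=\sigma(1)$, where
\[
z_i:=3-6p_i-6q_i+(\zeta+3)\,\frac{\sigma(1)-v_i}{\sigma(1)-1/2}.
\]
This system has the form \eqref{eq:wiring}, and it satisfies $z_1=\zeta$ and $z_i=T(z_{i-1})$.

Fix $\delta>0$, and choose $r$ and a map $\gamma:\{-1,1\}^r\to\cY$ whose image is a $\delta$-net of $\cY$. Run $r$ copies of the system, so that now $z_i\in\RR^r$ and $\zeta\in J^r$. Choose a sum of sigmoids $F(y,z)$ within $1$ of the continuous function $-\|y-\gamma(\sgn z)\|/\delta$ on $\cY\times J^r$. Let the network output $F(y_i,z_{i-1})$ at times $i\ge2$. Its parameters depend continuously on $\zeta\in J^r$, so they form a compact set $\Theta$.

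Given the sample, choose $\zeta$ so that $z_{i-1}\in J^r$ and $\|Y_i-\gamma(\sgn z_{i-1})\|\le\delta$ for $2\le i\le n$. For these $i$,
\[
F(Y_i,z_{i-1})\ge-2,\qquad F(\tY_i,z_{i-1})\le2-\|\tY_i-Y_i\|/\delta .
\]
The outputs at time $1$ are bounded uniformly over $\Theta$. The process $(Y_i,\tY_i)$ is ergodic, being the product of an ergodic process and an i.i.d.\ one. Hence
\[
\liminf_n\sup_{\theta\in\Theta}\hD_n(g_\theta)\ge-4-\log\EE\,e^{-\|\tY_1-Y_1\|/\delta},\qquad\PP\text{-a.s.}
\]
Since $\tY_1\ne Y_1$ a.s., the right side tends to $+\infty$ as $\delta\to0$. \hfill$\square$

\section{Proofs of Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:real}}

Every system of the form
\begin{equation}\label{eq:wiring}
h_1=\sigma(B_0u_1),\qquad h_i=\sigma(Wh_{i-1}+B_0u_i+b)\quad(i\ge2),\qquad g(u^i)=c\cdot h_i
\end{equation}
is an RNN in the sense of Definition~\ref{def:rnn}. To see this, take $\alpha=0$ and
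\[
A=\begin{pmatrix}W&2b&0\\0&0&0\\c^{\top}&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}B_0\\0\\0\end{pmatrix},\qquad C=(0,\dots,0,1).
\]
Since $\sigma(0)=\frac12$, induction gives $s_i=(Wh_i+b,\,0,\,c\cdot h_i)$ for $i\ge1$.

In \eqref{eq:wiring}, use $m$ blocks of $d$ neurons, with $h^{(1)}_i=\sigma(u_i)$ and $h^{(t+1)}_i=\sigma(h^{(t)}_{i-1})$. Then $h^{(t)}_{i-1}=\sigma^t(u_{i-t})$ for $i>t$. For $i>m$, each $\ell_j(u_{i-m}^i)$ is therefore a linear function of $u_i$ and of these blocks at time $i-1$. Add one neuron for each term of \eqref{eq:window}, with bias $b_j$ and output weight $c_j$. All parameters are rational. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:dense}}

Let $\cK$ be the smallest closed set containing $\cH$. It contains the vector space of all window functions, since real coefficients are limits of rational ones.

The set $\cK$ is itself a vector space. Indeed, for scalars $a,a'$ and a bounded $f$, the set $\{f':af+a'f'\in\cK\}$ is closed. If $f\in\cH$, this set contains $\cH$, and hence $\cK$. Exchanging the roles of $f$ and $f'$, it contains $\cH$, and hence $\cK$, for every $f\in\cK$.

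Let $\ell$ be as in \eqref{eq:window}. For every $a\in\RR$,
\[
\mathbf 1\{\ell>a\}=\lim_{k\to\infty}\sigma\big(k^2(\ell-a)-k\big)\in\cK .
\]
So $\cK$ contains the linear combinations of the indicators $\mathbf 1\{a<\ell\le a'\}$. It therefore contains every $\cos(\ell+b)$, which is a bounded pointwise limit of such combinations.

By the product-to-sum formula, the functions $\cos(\ell+b)$ span an algebra that includes the constants. This algebra generates the Borel $\sigma$-field of $\cU$, because $\ell=\lim_kk\sin(\ell/k)$, each coordinate of $\sigma^t(u_{-t})$ is such an $\ell$, and $\sigma^t$ is strictly increasing. Theorem~\ref{thm:mc} completes the proof. \hfill$\square$

\end{document}
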